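# Consistency of Variable Selection by Derivative-Penalized Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression in a reproducing kernel Hilbert space, penalized by the sum of the empirical norms of the partial derivatives. This estimator extends the Lasso to functions with arbitrary interactions. Rosasco et al. (2013) proved that it retains the relevant variables, and left open whether it discards the others. We show that the answer depends on the smoothness of the kernel. For a class of universal periodic kernels that are barely twice differentiable, in dimension $d\ge5$, we obtain necessary and sufficient conditions for exact selection, which match except in boundary cases. The velocity field transporting the conditional law of the irrelevant variables must have components of norm below one, and the regularization parameter must dominate $n^{-1/d}(\log n)^{1/d-1/2}$. For Sobolev kernels of any integer order, these conditions no longer suffice. For the Gaussian and exponential kernels, the estimator selects every variable with probability tending to one, even when the inputs are independent.

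## 1. Introduction

Convex penalties that produce exact zeros perform estimation and variable selection in one step. For the Lasso (Tibshirani, 1996), it is well understood when these zeros are the right ones. Selection is consistent under a strict *irrepresentable condition* on the covariance of the inputs, and only if the corresponding weak inequality holds (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Conditions of this kind are also known for additive models and multiple kernel learning (Bach, 2008; Ravikumar et al., 2009), and for fixed partly smooth penalties in finite dimension (Vaiter et al., 2018).

To go beyond additive models, Rosasco et al. (2013) proposed to penalize the partial derivatives of a function in a reproducing kernel Hilbert space (RKHS). Their estimator, DENOVAS, discards a variable when the corresponding derivative vanishes at all data points. They proved that the selected set contains the relevant set with probability tending to one, and left the converse inclusion open.¹ Later work has extended the penalty to groups (Gregorová et al., 2018), or modified it and bounded the prediction error (Follain and Bach, 2024). Exact selection has been proved for multi-stage kernel methods, which threshold estimated derivatives (He et al., 2021) or add a garrote step (Matsui et al., 2019). To our knowledge, no result determines whether the derivative penalty itself selects exactly with any universal kernel.

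The difficulty is that the penalty depends on the sample. Discarding one variable imposes $n$ ill-conditioned linear constraints, and selection depends on the norm of their $n$ Lagrange multipliers. Convergence of the estimated function does not control this norm.

We answer the question in three steps. First, for rough kernels, the multipliers converge to the solution of an elliptic equation. This gives an irrepresentable condition and the exact order of the smallest usable regularization parameter (Theorems 2 and 3). Second, for every Sobolev kernel of integer order, sampling fluctuations inflate the multipliers and the condition ceases to be sufficient (Theorem 5). Third, for the Gaussian and exponential kernels, no variable is discarded at all (Theorem 6).

Our proofs solve a reduced problem and check its dual feasibility, as Wainwright (2009) does for the Lasso and Bach (2008) does in Hilbert spaces under a range condition. To control the multipliers, we use the principle that a slowly decaying spectral tail acts as a ridge penalty. This comes from the study of benign overfitting (Bartlett et al., 2020; Haas et al., 2023), where Sobolev kernels are also known to fail (Buchholz, 2022).

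Section 2 treats rough kernels and Section 3 smoother ones. Proofs are in the appendices.

¹ The overview in the arXiv version of their paper prints the inclusion in the opposite direction. The property they establish, and call a safe filter, is that relevant variables are kept. By Theorem 6, the opposite inclusion can fail under their assumptions.

## 2. Consistency with Rough Kernels

We observe i.i.d. copies $(\mathbf x_j,y_j)$, $j=1,\dots,n$, of a pair $(X,Y)$, where $X$ lies in a cube or torus of fixed dimension $d$. Let $f^*(x)=\mathbb E(Y\mid X=x)$ and $\varepsilon=Y-f^*(X)$. The set of variables on which $f^*$ depends is $S$, and its complement is $T$.

**Notations.** We write $\langle f,g\rangle_n=\frac1n\sum_jf(\mathbf x_j)\cdot g(\mathbf x_j)$ and $\langle f,g\rangle_P=\mathbb E f(X)\cdot g(X)$ for scalar or vector-valued functions, with norms $\|\cdot\|_n$ and $\|\cdot\|_P$. Arrays indexed by the sample are treated as functions on it. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|_r$ for Lebesgue norms, and $\nabla_Tg=(\partial_bg)_{b\in T}$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

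### 2.1 Derivative-Penalized Least Squares

Let $\mathcal H$ be the RKHS of a $C^2$ kernel $k$, so that values and first derivatives are uniformly bounded functionals on $\mathcal H$. For fixed $\nu>0$, the estimator $\hat f$ of Rosasco et al. (2013) is the unique solution of

$$\min_{f\in\mathcal H}\ \|y-f\|_n^2+\tau\Big(2\sum_{a=1}^d\|\partial_af\|_n+\nu\|f\|_{\mathcal H}^2\Big).\tag{1}$$

The selected set is $\hat S=\{a:\|\partial_a\hat f\|_n>0\}$. We call a deterministic sequence $\tau=\tau_n$ *admissible* if $\tau_n\to0$ and $n^{1/2}\tau_n\to\infty$, which is the regime they consider. The sum and chain rules for subdifferentials give the optimality conditions.

**Proposition 1.** *A function $f$ solves (1) if and only if there are $v_1,\dots,v_d\in\mathbb R^n$ with $\|v_a\|_n\le1$, and $v_a=\partial_af/\|\partial_af\|_n$ whenever $\|\partial_af\|_n>0$, such that*

$$\tau^{-1}\langle y-f,g\rangle_n=\nu\langle f,g\rangle_{\mathcal H}+\langle v,\nabla g\rangle_n\qquad\text{for all }g\in\mathcal H.\tag{2}$$

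### 2.2 Assumptions

Until Section 3.2, the input space is the torus $(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, $d\ge5$, and $T\neq\emptyset$. For $\xi\in\mathbb Z^d$, let $e_\xi(x)=e^{\mathrm i\xi\cdot x}$, and write $g=\sum_\xi g_\xi e_\xi$. We consider kernels with positive radial weights $w$:

$$k(x,x')=\sum_\xi w(\xi)e_\xi(x-x'),\qquad\|g\|_{\mathcal H}^2=\sum_\xi\frac{|g_\xi|^2}{w(\xi)},\qquad Lg=\sum_\xi\frac{g_\xi}{w(\xi)}e_\xi .$$

Thus $\langle f,g\rangle_{\mathcal H}=\int (Lf)g$ whenever $Lf\in L^2$.

**(A1)** $Y$ is bounded and $\operatorname{var}(Y\mid X)\ge\sigma_0^2>0$ almost surely.

**(A2)** $X$ has a $C^1$ density $p$, with $0<p_{\min}\le p\le p_{\max}$.

**(A3)** For some $\alpha>0$, $w(\xi)\asymp(1+|\xi|)^{-d-2}\log^{-1-\alpha}(2+|\xi|)$.

The kernel is $C^2$ exactly when $\sum|\xi|^2w(\xi)<\infty$, so (A3) lies at the edge of the range in which (1) is defined. These kernels are universal, and $\mathcal H$ contains every Sobolev space of order larger than $d/2+1$. Adding any fixed positive multiple of such a kernel to a periodic Gaussian or $C^2$ Sobolev kernel gives a kernel satisfying (A3).

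**(A4)** $Lf^*\in L^2$.

This range condition holds for every $f^*\in C^{d+3}$. It does not restrict the interactions between relevant variables.

### 2.3 Consistency Results

Let $p_S$ be the density of $X_S$, let $p_{T|S}=p/p_S$, and let $\mathcal H_S$ be the set of functions in $\mathcal H$ that depend only on $x_S$. For $f\in\mathcal H_S$ with $Lf\in L^2$ and $\partial_af\not\equiv0$ for all $a\in S$, define

$$z_a(f)=\frac{\partial_af}{\|\partial_af\|_P},\qquad\rho(f)=p_S\sum_{a\in S}z_a(f)\,\partial_ap_{T|S}+\nu\,(p_{T|S}-1)\,Lf.\tag{3}$$

Let $\mathcal G$ be the $L^2$ closure of $\{\nabla_Tg:g\in\mathcal H\}$. Since $\rho(f)$ integrates to zero in $x_T$, Poincaré's inequality gives $|\int\rho(f)g|\le p_{\min}^{-1/2}\|\rho(f)\|_2\|\nabla_Tg\|_P$. Hence there is a unique $u(f)\in\mathcal G$ with

$$\langle u(f),\nabla_Tg\rangle_P=\int\rho(f)\,g\qquad\text{for all }g\in\mathcal H,\tag{4}$$

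and the linear map $\rho\mapsto u$ has norm at most $p_{\min}^{-1/2}$. In other words, $u(f)$ is the gradient field solving $-\operatorname{div}_T(pu)=\rho(f)$. We set

$$u^*=u(f^*),\qquad\kappa=\max_{b\in T}\|u_b^*\|_P,\qquad\theta_n=n^{-1/d}(\log n)^{1/d-1/2}.$$

The following two theorems are proved in Appendix B.

**Theorem 2.** *Assume (A1–A4) and $\kappa<1$. If $\tau_n\to0$ and $\tau_n/\theta_n\to\infty$, then $\|\hat f-f^*\|_{\mathcal H}\to0$ in probability and $\mathbb P(\hat S=S)\to1$.*

**Theorem 3.** *Assume (A1–A4) and let $\tau_n$ be admissible. If $\kappa>1$, or if $\tau_n/\theta_n\to0$, then $\mathbb P(\hat S\subseteq S)\to0$.*

Thus $\kappa<1$ is sufficient, and $\kappa\le1$ is necessary, for some admissible sequence to be model consistent. Discarding irrelevant variables also needs much more regularization than retaining relevant ones, since $\theta_n\gg n^{-1/2}$.

### 2.4 Interpretation of the Condition

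Write $u^*=u^0+u^1$, according to the two terms of $\rho$ in (3). The second part is proportional to $\nu$:

$$\|u^1\|_P\le\nu\, p_{\min}^{-1/2}\|(p_{T|S}-1)Lf^*\|_2 .$$

The first part solves the continuity equation

$$\sum_{a\in S}z_a(f^*)\,\partial_ap_{T|S}+\operatorname{div}_T(p_{T|S}\,u^0)=0.\tag{5}$$

It is the velocity field of least energy (Ambrosio et al., 2008) that transports the conditional law of $X_T$ when $x_S$ moves in the direction $z(f^*)$. The condition requires this transport to be slow.

If $X_T$ is independent of $X_S$, then $u^0=0$, and $\kappa<1$ for small $\nu$. If $X_T$ is also uniform, then $\kappa=0$. The next proposition covers nonlinear dependence.

**Proposition 4.** *Suppose that $p_{T|S}(x)=\prod_{b\in T}\varphi_b(x_b-\mu_b(x_S))$, with positive $C^1$ densities $\varphi_b$ and $C^1$ functions $\mu_b$. Let $c_b=(\int1/\varphi_b)^{-1}$ and $\dot\mu_b=\sum_{a\in S}z_a(f^*)\partial_a\mu_b$. Then*

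$$u_b^0=\dot\mu_b\Big(1-\frac{c_b}{\varphi_b(x_b-\mu_b)}\Big),\qquad\|u^0_b\|_P=(1-c_b)^{1/2}\|\dot\mu_b\|_P .$$

**Proof.** This field satisfies $\partial_b(p_{T|S}u_b^0)=\dot\mu_b\,\partial_bp_{T|S}$, which gives (5). Its $b$-th component depends only on $(x_S,x_b)$ and integrates to zero in $x_b$, so it is a gradient in $x_T$ and belongs to $\mathcal G$. Finally, $\int\varphi_b(1-c_b/\varphi_b)^2=1-c_b$. ∎

For linear $f^*$ and $\mu_b$, the expression $\dot\mu_b$ would be the regression coefficient of $X_b$ on $X_S$ applied to the sign vector of $f^*$. This is the quantity in the condition for the Lasso.

## 3. Inconsistency with Smoother Kernels

### 3.1 Sobolev Kernels

The definition of $\kappa$ makes sense for Sobolev kernels too. The next theorem, proved in Appendix C.1, shows that Theorem 2 does not extend to them.

**Theorem 5.** *Let $d\ge5$, $\nu>0$ and $w(\xi)=(1+|\xi|^2)^{-m}$, where $m>d/2+1$ is an integer. There is a distribution satisfying (A1), (A2) and (A4), with $\kappa<1$, such that $\limsup_n\mathbb P(\hat S\subseteq S)\le1/2$ for every admissible sequence $\tau_n$.*

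### 3.2 Gaussian and Exponential Kernels

We now let $X$ lie in a cube $[0,h]^d$, with any $d\ge1$ and $h>0$, and consider

$$k(x,x')=e^{-|x-x'|^2/2}\qquad\text{or}\qquad k(x,x')=e^{x\cdot x'}.\tag{6}$$

By rescaling, this covers every fixed bandwidth. The following theorem is proved in Appendix C.2.

**Theorem 6.** *Assume (A1), and that $X$ has a density bounded above and away from zero on $[0,h]^d$. Let $k$ be either kernel in (6), and fix $\nu,A>0$. With probability tending to one, $\hat S=\{1,\dots,d\}$ simultaneously for all $\tau\in[n^{-A},n^A]$.*

The statement covers data-dependent choices of $\tau$ and makes no assumption on $f^*$. Follain and Bach (2024) point out that functions of few variables may fail to belong to the RKHS, as happens for the Gaussian kernel. Theorem 6 exhibits a different obstruction, since the space of the exponential kernel contains all polynomials. For example, selection fails for $f^*(x)=x_1$ with independent uniform inputs. The proof shows that discarding a variable would force $\hat f$ to fit the noise at the data points nearest to a corner.

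## 4. Conclusion

The derivative penalty can select variables exactly, with a fixed universal kernel and no thresholding step. For rough kernels we have characterized when it does so, apart from the boundary cases $\kappa=1$ and $\tau_n\asymp\theta_n$. This characterization fails for Sobolev kernels, and with the Gaussian kernel the exact minimizer is not sparse at all.

The negative results concern exact zeros, and do not prevent the spurious derivatives from being small. The positive result assumes a periodic domain of fixed dimension $d\ge5$. We have not determined whether Sobolev kernels of low order are consistent under a stronger condition.

## Appendix A. Reduced Problems and Sampling Inequalities

In this appendix we assume (A1), (A2) and (A4), and $\tau=\tau_n$ is admissible. The weights satisfy $w(\xi)\asymp(1+|\xi|)^{-d-2}\ell(|\xi|)$, where $\ell(r)=\log^{-1-\alpha}(2+r)$ under (A3), and $\ell(r)=(1+r)^{d+2-2m}$ in the Sobolev case. In both cases $\mathcal H$ contains all smooth functions and embeds continuously in $C^1$ and in $W^{2,2}$.

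### A.1 The Population Problem

On $\mathcal H_S$, let $J(f)=\sum_{a\in S}\|\partial_af\|_P+\frac\nu2\|f\|^2_{\mathcal H}$. Let $f_\tau$ minimize $\frac12\|f-f^*\|_P^2+\tau J(f)$ over $\mathcal H_S$, and put $q_\tau=(f^*-f_\tau)/\tau$.

**Lemma 7.** *As $\tau\to0$, $f_\tau\to f^*$ in $\mathcal H$ and $q_\tau$ is bounded in $L^2$. For small $\tau$, the fields $z_\tau=z(f_\tau)$ and $u_\tau=u(f_\tau)$ are well defined, $u_\tau\to u^*$ in $L^2$, and $V_\tau=(z_\tau,u_\tau)$ satisfies*

$$\langle q_\tau,g\rangle_P=\nu\langle f_\tau,g\rangle_{\mathcal H}+\langle V_\tau,\nabla g\rangle_P\qquad\text{for all }g\in\mathcal H.\tag{7}$$

**Proof.** We first use a standard argument for the convergence of dual certificates (see, e.g., Duval and Peyré, 2015). By integration by parts, the derivative of $J$ at $f^*$ is $\langle q^*,\cdot\rangle_P$, where

$$q^*p_S=\nu Lf^*-\sum_{a\in S}\partial_a\big(z_a(f^*)p_S\big)\in L^2 .$$

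Moreover, $\langle q_\tau,\cdot\rangle_P$ is a subgradient of $J$ at $f_\tau$. Strong convexity gives

$$\nu\|f_\tau-f^*\|_{\mathcal H}^2\le\langle q_\tau-q^*,f_\tau-f^*\rangle_P=\tau\langle q^*-q_\tau,q_\tau\rangle_P .$$

Hence $\|q_\tau\|_P\le\|q^*\|_P$ and $f_\tau\to f^*$. Since $J$ is $C^1$ near $f^*$, we have $\langle q_\tau-q^*,g\rangle_P\to0$ for all $g\in\mathcal H_S$, a dense subset of $L^2(p_S)$. Together with the norm bound, this gives $q_\tau\to q^*$ in $L^2$.

Stationarity at $f_\tau$, tested on trigonometric polynomials, reads

$$\nu Lf_\tau=q_\tau p_S+\sum_{a\in S}\partial_a(z_{\tau,a}p_S).$$

The right side converges in $L^2$ to $\nu Lf^*$. Thus $\rho(f_\tau)\to\rho(f^*)$ and $u_\tau\to u^*$ in $L^2$. Multiplying the last display by $p_{T|S}$ gives

$$q_\tau p=\nu Lf_\tau-\sum_{a\in S}\partial_a(z_{\tau,a}p)+\rho(f_\tau).$$

Integrating against $g$ and using (4) yields (7). ∎

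### A.2 The Reduced Empirical Problem

Let $Dg=(\nabla_Tg(\mathbf x_j))_{j\le n}$, with the inner product $\langle\cdot,\cdot\rangle_n$ on its target space. The data points are almost surely distinct, so $D$ is onto.

Let $\tilde f$ minimize (1) over $\ker D$. There are subgradients $\hat z_a$ of $\|\cdot\|_n$ at $\partial_a\tilde f$, $a\in S$, and a multiplier $\hat u$, such that for all $g\in\mathcal H$,

$$\tau^{-1}\langle y-\tilde f,g\rangle_n=\nu\langle\tilde f,g\rangle_{\mathcal H}+\langle\hat z,\nabla_Sg\rangle_n+\langle\hat u,\nabla_Tg\rangle_n.\tag{8}$$

Put $\Delta=\tilde f-f_\tau\in\ker D$. With $P_n$ the empirical measure, define the centered functional

$$N(g)=(P_n-P)(q_\tau g-V_\tau\cdot\nabla g).$$

By Lemma 7, $\mathbb E|N(e_\xi)|^2\le C(1+|\xi|^2)/n$. Subtracting (7) from (8) gives

$$\langle\hat u-u_\tau,\nabla_Tg\rangle_n=N(g)+\tau^{-1}\langle\varepsilon,g\rangle_n-\nu\langle\Delta,g\rangle_{\mathcal H}-\operatorname{Rem}(g),\tag{9}$$

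where $\operatorname{Rem}(g)=\tau^{-1}\langle\Delta,g\rangle_n+\langle\hat z-z_\tau,\nabla_Sg\rangle_n$.

**Lemma 8.** *We have $\|\Delta\|_{\mathcal H}=o_p(1)$ and, uniformly in $g$,*

$$|\operatorname{Rem}(g)|\le O_p(n^{-1/4}\tau^{-1})\,\big(\|g\|_n+n^{-1/4}\|\nabla g\|_n\big).\tag{10}$$

*With probability tending to one, the statements $\hat S\subseteq S$, $\hat S=S$, $\hat f=\tilde f$ and $\max_{b\in T}\|\hat u_b\|_n\le1$ are equivalent.*

**Proof.** The squared dual norm of $N$ is $\sum w(\xi)|N(e_\xi)|^2=O_p(1/n)$, and the same holds for $\langle\varepsilon,\cdot\rangle_n$.

Let $\bar z_a=z_{\tau,a}/\|z_{\tau,a}\|_n$, the gradient of $\|\cdot\|_n$ at $\partial_af_\tau$. Since $z_\tau$ is uniformly bounded, $\|\bar z-z_\tau\|_n=O_p(n^{-1/2})$. By monotonicity of subgradients, $\langle\hat z-\bar z,\nabla_S\Delta\rangle_n\ge0$. Taking $g=\Delta$ in (9) therefore gives

$$\tau^{-1}\|\Delta\|_n^2+\nu\|\Delta\|^2_{\mathcal H}\le O_p(n^{-1/2}\tau^{-1})\|\Delta\|_{\mathcal H}.$$

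Thus $\|\Delta\|_{\mathcal H}=O_p(n^{-1/2}\tau^{-1})$ and $\|\Delta\|_n=O_p((n\tau)^{-1/2})=O_p(n^{-1/4})$.

It follows that $\|\partial_a\tilde f\|_n\to\|\partial_af^*\|_P>0$ in probability for $a\in S$. Hence $\|\hat z-z_\tau\|_n=O_p(n^{-1/2}\tau^{-1})$, which proves (10). When these norms are positive, $\hat z$ is unique, and so is $\hat u$ because $D$ is onto. The equivalences then follow from Proposition 1 and the uniqueness of both minimizers. ∎

### A.3 Sampling Inequalities

For a small constant $c_0>0$, set

$$R=(c_0n/\log n)^{1/d},\qquad\gamma=R^{-d}\ell(R)\asymp n^{-1}\ell(R)\log n .$$

We write $g=g^{\rm lo}+g^{\rm hi}$ for the parts of $g$ with frequencies $|\xi|\le R$ and $|\xi|>R$. For an array $v$, let $v[\xi]=\frac1n\sum_jv(\mathbf x_j)e_{-\xi}(\mathbf x_j)$.

**Lemma 9.** *With probability tending to one:*

*(a) $c\|g^{\rm lo}\|_2\le\|g^{\rm lo}\|_n\le C\|g^{\rm lo}\|_2$ for all $g$;*

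*(b) $\|g^{\rm hi}\|_n^2+\|\nabla g^{\rm hi}\|_n^2\le C\gamma\|g\|^2_{\mathcal H}$ for all $g\in\mathcal H$;*

*(c) under (A3), $DD^*\succeq c\gamma I$.*

**Proof.** (a) There are $n_R\le CR^d$ low frequencies. Their empirical Gram matrix is an average of i.i.d. positive semidefinite matrices of norm $n_R$, with mean between $p_{\min}I$ and $p_{\max}I$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), its spectrum lies in $[p_{\min}/2,2p_{\max}]$ except with probability at most $2n_R\exp(-np_{\min}/(8n_R))$. This tends to zero if $c_0$ is small.

For the other two parts, Poisson summation gives

$$\Theta_r(x):=r^{-d}\sum_\xi e^{-|\xi|^2/r^2}e_\xi(x)=\pi^{d/2}\sum_{t\in\mathbb Z^d}e^{-r^2|x+2\pi t|^2/4}.$$

For $r\ge1$, with $|x|$ the distance to zero on the torus, it follows that

$$|\Theta_r(x)|+r^{-2}|\nabla^2\Theta_r(x)|\le Ce^{-r^2|x|^2/8},\qquad-r^{-2}\nabla^2\Theta_r(0)\succeq cI.\tag{11}$$

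(b) By duality, it suffices to prove $\sum_{|\xi|>R}|\xi|^2w(\xi)|v[\xi]|^2\le C\gamma\|v\|_n^2$ for all $v\in\mathbb R^n$. For $|\xi|>R$,

$$|\xi|^2w(\xi)\le C\sum_{r\in\{R,2R,4R,\dots\}}\ell(r)r^{-d}e^{-|\xi|^2/r^2}.$$

We therefore need to bound the operator norm of the matrix with entries $\frac1n\sum_r\ell(r)\Theta_r(\mathbf x_j-\mathbf x_l)$. By (11), its absolute row sums are at most

$$\frac Cn\Big(\sum_r\ell(r)+\ell(R)\max_j\sum_{l\ne j}\Phi(\mathbf x_j-\mathbf x_l)\Big),\qquad\Phi(x)=\sum_re^{-r^2|x|^2/8}.$$

The first sum is at most $C\ell(R)\log n$. Next, $\Phi(x)\le C+\log_2(1/(R|x|))$ if $R|x|\le1$, and $\Phi(x)\le Ce^{-R^2|x|^2/8}$ otherwise. Hence $\int(e^\Phi-1)\le CR^{-d}$, and

$$\mathbb E\exp\sum_{l\ne j}\Phi(\mathbf x_j-\mathbf x_l)\le\exp(CnR^{-d})\le n^{C'}.$$

By Markov's inequality and a union bound, the maximum over $j$ is at most $C\log n$ with probability tending to one. This proves (b).

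(c) Under (A3), $\ell(r)\le C\ell(|\xi|)\max(1,|\xi|/r)$ for $r\ge1$. Summing separately over $r\ge|\xi|$ and $r<|\xi|$ shows that

$$w(\xi)\ge c\sum_{r\in\{n^2,2n^2,4n^2,\dots\}}\ell(r)r^{-d-2}e^{-|\xi|^2/r^2}.$$

Since $\langle v,DD^*v\rangle_n=\sum_\xi w(\xi)|\xi_T\cdot v[\xi]|^2$, we obtain $DD^*\succeq\frac cn\sum_r\ell(r)G_r$, where $G_r$ has blocks $-r^{-2}\nabla_T^2\Theta_r(\mathbf x_j-\mathbf x_l)$.

Except with probability $O(n^{2-d})$, all pairwise distances exceed $1/n$. Then (11) gives $G_r\succeq cI$ for all $r\ge n^2$. Finally, $\sum_r\ell(r)\ge c(\log n)^{-\alpha}\ge cn\gamma$. ∎

Let $\mathcal H_0=\mathcal H_S^\perp$, which consists of the functions whose frequencies satisfy $\xi_T\neq0$. On $\mathcal H_0$ we use the norm

$$\|g\|_\gamma^2=\|\nabla_Tg\|_2^2+\gamma\|g\|^2_{\mathcal H}=\sum_\xi\chi(\xi)|g_\xi|^2,\qquad\chi(\xi)=|\xi_T|^2+\gamma/w(\xi).$$

For $g\in\mathcal H_0$ we have $\|g\|_2\le\|\nabla_Tg\|_2$ and $\|\nabla g^{\rm hi}\|_2^2\le C\gamma\|g\|_{\mathcal H}^2$. Applying (a) to the low frequencies and (b) to the high ones gives, for all $g\in\mathcal H_0$,

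$$\|g\|_\gamma\le C\big(\|\nabla_Tg\|_n+\gamma^{1/2}\|g\|_{\mathcal H}\big),\qquad\|g\|_n+R^{-1}\|\nabla g\|_n\le C\|g\|_\gamma.\tag{12}$$

Our lower bounds use the frequency bands $B_r=\{\xi:|\xi|\le r,\ |\xi_T|\ge r/2\}$, which have size of order $r^d$, and the following fact.

**Lemma 10.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors, whose dimension and law may depend on $n$. Let $t=\mathbb E|\zeta_1|^2$. If $|\zeta_1|^2\le Ct$ and the covariance has operator norm $o(t)$, then $|\frac1n\sum_j\zeta_j|^2=(1+o_p(1))\,t/n$.*

**Proof.** Expand the square. The diagonal part has mean $t/n$ and variance $O(t^2/n^3)$. The other part is centered, with second moment at most $2n^{-2}\mathbb E|\langle\zeta_1,\zeta_2\rangle|^2=o(t^2/n^2)$. ∎

## Appendix B. Detailed Proofs for Rough Kernels

We now assume (A3) and work on the event of Lemma 9. Let $Q=D^*(DD^*)^{-1}$, so that $Qv$ is the function of least norm with $DQv=v$. It is orthogonal to $\ker D\supseteq\mathcal H_S$. By Lemma 9(c) and (12),

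$$\|Qv\|_n+R^{-1}\|\nabla Qv\|_n\le C\|Qv\|_\gamma\le C\|v\|_n.\tag{13}$$

We also need the estimate

$$\sum_{\xi_T\ne0}\chi(\xi)^{-1}\le CR^{d-2}\asymp n\theta_n^2.\tag{14}$$

To prove it, note that the frequencies $|\xi|>R$ contribute at most $\gamma^{-1}\sum_{|\xi|>R}w(\xi)\le CR^{d-2}$. Those with $|\xi|\le R^{1/2}$ contribute at most $CR^{d/2}$. On a dyadic shell $|\xi|\asymp r\in[R^{1/2},R]$, we have $\gamma/w(\xi)\ge cA_r^2$ with $A_r^2=r^{d+2}R^{-d}$. Singling out one coordinate in $T$, the shell contributes at most

$$Cr^{d-1}\sum_{t\in\mathbb Z\setminus\{0\}}(t^2+A_r^2)^{-1}\le Cr^{d-1}/A_r=Cr^{d/2-2}R^{d/2}.$$

Since $d\ge5$, these terms sum to $O(R^{d-2})$.

### B.1 Fluctuations of the Design

**Lemma 11.** $\sup_{\|v\|_n\le1}|N(Qv)|=o_p(1)$.

**Proof.** Let $\|v\|_n\le1$ and $g=Qv=D^*s$, where $\|s\|_n\le C/\gamma$ by Lemma 9(c). All bounds below are uniform in $v$.

For the low frequencies, the Cauchy–Schwarz inequality gives

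$$|N(g^{\rm lo})|^2\le\|g\|_\gamma^2\sum_{\xi_T\ne0,\,|\xi|\le R}|N(e_\xi)|^2/\chi(\xi).$$

By (14), the sum has expectation at most $CR^d/n=O(1/\log n)$.

For the high frequencies, define

$$F(x,x')=-\mathrm i\sum_{|\xi|>R}w(\xi)\,\xi_T\,\big[q_\tau(x)-\mathrm iV_\tau(x)\cdot\xi\big]e_\xi(x-x'),\qquad\bar F(x')=\mathbb EF(X,x').$$

Since $g_\xi=-\mathrm i\,w(\xi)\,\xi_T\cdot s[\xi]$, we have $N(g^{\rm hi})=\langle s,t\rangle_n$, where

$$t(\mathbf x_j)=\frac1n\sum_l\big[F(\mathbf x_l,\mathbf x_j)-\bar F(\mathbf x_j)\big].$$

The weights are radial, so $\sum_{|\xi|>R}w(\xi)\xi=0$ and $\sum_{|\xi|>R}w(\xi)\xi\xi^\top=n\gamma_0I$, with $\gamma_0\le C\gamma$. Therefore $F(x,x)=-n\gamma_0u_\tau(x)$.

Given $\mathbf x_j$, the terms with $l\ne j$ are independent and centered. For independent copies $X,X'$, Parseval's identity in $x'$ gives

$$\mathbb E\|t+\gamma_0u_\tau\|_n^2\le\frac1n\mathbb E|F(X,X')|^2\le\frac Cn\sum_{|\xi|>R}w(\xi)^2|\xi|^4\le\frac{C\gamma^2R^d}n=o(\gamma^2).$$

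Hence $N(g^{\rm hi})=-\gamma_0\langle s,u_\tau\rangle_n+o_p(1)$.

For any fixed $\phi\in\mathcal H$, we have $\langle s,\nabla_T\phi\rangle_n=\langle g,\phi\rangle_{\mathcal H}$ and $\|g\|_{\mathcal H}\le C\gamma^{-1/2}$. Thus

$$\gamma_0|\langle s,u_\tau\rangle_n|\le C\gamma^{1/2}\|\phi\|_{\mathcal H}+C\|u_\tau-\nabla_T\phi\|_n .$$

The first term tends to zero. The mean square of the last norm tends to $\|u^*-\nabla_T\phi\|_P^2$, which can be made arbitrarily small because $u^*\in\mathcal G$. ∎

### B.2 Contribution of the Noise

Define the array $\eta$ by $\langle\eta,v\rangle_n=\langle\varepsilon,Qv\rangle_n$ for all $v$.

**Lemma 12.** *Both $\|\eta\|_n/\theta_n$ and $\theta_n/\|\eta\|_n$ are $O_p(1)$.*

**Proof.** Let $\mathcal E^2=\sum_{\xi_T\ne0}|\varepsilon[\xi]|^2/\chi(\xi)$. By (14), $\mathcal E=O_p(\theta_n)$. Moreover, $|\langle\varepsilon,g\rangle_n|\le\mathcal E\|g\|_\gamma$ on $\mathcal H_0$, so (13) gives the upper bound.

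For the lower bound, let $\psi\in\mathcal H_0$ represent the functional $g\mapsto\langle\varepsilon,g\rangle_n-\langle\eta,\nabla_Tg\rangle_n$ on $\mathcal H_0$. Its coefficients are

$$\psi_\xi=w(\xi)\big(\varepsilon[\xi]+\mathrm i\xi_T\cdot\eta[\xi]\big),\qquad\xi_T\neq0 .$$

The functional vanishes on the range of $Q$, so $D\psi=0$. By (12),

$$\|\psi\|_\gamma^2\le C\gamma\|\psi\|_{\mathcal H}^2=C\gamma\langle\varepsilon,\psi\rangle_n\le C\gamma\mathcal E\|\psi\|_\gamma ,$$

and hence $\|\nabla_T\psi\|_2\le C\gamma\mathcal E$.

Fix $\delta\in(0,1)$ and let $r=\delta R$. The constants below do not depend on $\delta$. On $B_r$ we have $|\xi_T|w(\xi)\ge c\gamma\delta^{-d}/r$, so

$$\Big(\sum_{\xi\in B_r}\big|\varepsilon[\xi]+\mathrm i\xi_T\cdot\eta[\xi]\big|^2\Big)^{1/2}\le C\delta^dr\,\mathcal E .$$

The vector $(\varepsilon e_{-\xi}(X))_{\xi\in B_r}$ has bounded covariance. By Lemma 10, $\sum_{B_r}|\varepsilon[\xi]|^2\ge cr^d/n$ with probability tending to one. By duality, Lemma 9(a) gives $\sum_{B_r}|\eta[\xi]|^2\le C\|\eta\|_n^2$. The triangle inequality now yields

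$$\|\eta\|_n\ge c\,\delta^{d/2-1}\theta_n-C\delta^d\mathcal E .$$

Since $\mathcal E=O_p(\theta_n)$, taking $\delta$ small makes the second term less than half the first, with probability as close to one as desired. ∎

### B.3 Proofs of Theorems 2 and 3

Take $g=Qv$ in (9). The term $\langle\Delta,Qv\rangle_{\mathcal H}$ vanishes because $\Delta\in\ker D$. Since $d\ge5$, we have $R\le n^{1/4}$ and $n^{-1/4}=o(\theta_n)$. Combining (10), (13), Lemma 11 and $\|u_\tau-u^*\|_n=o_p(1)$ gives

$$\|\hat u-u^*-\eta/\tau\|_n=o_p(1+\theta_n/\tau).\tag{15}$$

If $\tau/\theta_n\to\infty$, then Lemma 12 shows that $\|\hat u_b\|_n\to\|u_b^*\|_P$ in probability. Theorem 2 follows from Lemmas 7 and 8.

If $\tau/\theta_n\to0$, then (15) and Lemma 12 show that $\|\hat u\|_n\to\infty$ in probability. Hence $\mathbb P(\hat S\subseteq S)\to0$ by Lemma 8.

Finally, suppose that $\|u_b^*\|_P>1$ for some $b$. By passing to subsequences and using the previous case, we may assume $\tau\ge c\theta_n$. Let $v$ have $b$-th component $u_b^*$ and all others zero. Conditionally on the inputs, $\langle\eta,v\rangle_n$ is centered, with variance at most $C\|Qv\|_n^2/n=O_p(1/n)$. Thus $\langle\eta,v\rangle_n/\tau=o_p(1)$, and (15) gives $\langle\hat u_b,u_b^*\rangle_n\to\|u_b^*\|_P^2$ in probability. Therefore $\|\hat u_b\|_n\ge\|u_b^*\|_P-o_p(1)$, and Lemma 8 completes the proof of Theorem 3. ∎

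## Appendix C. Detailed Proofs for Smoother Kernels

### C.1 Proof of Theorem 5

**A family of distributions.** Let $f^*(x)=a\cos x_1$ with $a>0$, and let $\varepsilon$ be an independent random sign. For $\lambda\ge0$, let

$$p(x)=\prod_{b\ge2}\varphi(t_b),\qquad t_b=x_b-\lambda\cos x_1,\qquad\varphi(t)=1+\tfrac12\cos t .$$

Then $S=\{1\}$ and $p_S=1$. For small $\tau$, the stationarity equation in Lemma 7 is solved by $f_\tau=a_\tau\cos x_1$, with $a_\tau=(a-\sqrt2\tau)/(1+2^m\nu\tau)$.

Let $\phi_0(t)$ be a smooth periodic solution of the elliptic equation $-\operatorname{div}(\varphi^{\otimes T}\nabla\phi_0)=\varphi^{\otimes T}-1$. By Proposition 4,

$$u_{\tau,b}=\sqrt2\,\lambda\sin^2x_1\,\big(1-c_b/\varphi(t_b)\big)+2^m\nu a_\tau\cos x_1\,\partial_b\phi_0(t),$$

and $u^*$ is given by the same formula with $a$ in place of $a_\tau$. In particular, $u^*=\nabla_T\phi^*$ for a smooth function $\phi^*$. By symmetry, $\|u_b^*\|_P=\kappa$ for every $b\in T$.

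The law of $(x_1,t)$ does not depend on $\lambda$, so $\kappa$ is a continuous, unbounded function of $\lambda$. Fix $a$ so small that $\kappa<1$ at $\lambda=0$, and let $\lambda_0$ be the first value at which $\kappa=1$. For $\lambda\le\lambda_0$ and small $\tau$, the functions $q_\tau$, $V_\tau$, $p$ and $1/p$ are uniformly bounded.

Put $s=m-1>d/2$, $R_1=n^{1/d}$ and $\Lambda=1+(R_1\tau)^{-1}$. We will find $c_1>0$, independent of $\lambda\le\lambda_0$ and of the sequence $\tau_n$, such that

$$\liminf_n\mathbb P\big(\|\hat u-u_\tau\|_n\ge c_1\Lambda\big)\ge1/2.\tag{16}$$

**Two estimates.** Let $M(g)=N(g)+\tau^{-1}\langle\varepsilon,g\rangle_n$. Then $M(e_\xi)$ is the centered average of the variables

$$\zeta_j(\xi)=\big[q_\tau(\mathbf x_j)+\varepsilon_j/\tau-\mathrm iV_\tau(\mathbf x_j)\cdot\xi\big]e_\xi(\mathbf x_j).$$

For deterministic coefficients $\beta_\xi$ supported in $|\xi|\le r$, with $1\le r\le R_1$, put

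$$F_\beta=\sum_\xi\beta_\xi M(e_\xi)e_{-\xi},\qquad\sigma_\beta=(r+\tau^{-1})|\beta|\,n^{-1/2}.$$

At each point, $F_\beta$ is a sum of $n$ independent centered terms. Each has variance at most $C\sigma_\beta^2/n$ by Parseval's identity, and modulus at most $C\sigma_\beta$ by the Cauchy–Schwarz inequality. Expanding the fourth moment, and separating the $j$-th term when evaluating at $\mathbf x_j$, we get

$$\mathbb E\|F_\beta\|_4^4\le C\sigma_\beta^4,\qquad\mathbb E\|F_\beta\|_n^2\le C\sigma_\beta^2.\tag{17}$$

We also use a consequence of the main theorem of Krieg and Sonnleitner (2024). On a bounded convex domain, if $s>d/2$ is an integer and $\phi\in W^{s,2}$ vanishes on a nonempty finite set $Z$, then

$$\|\phi\|_{4/3}\le C\|\operatorname{dist}(\cdot,Z)\|_{4s}^s\,\|\phi\|_{W^{s,2}}.$$

For our sample, viewed in $(0,2\pi)^d$, we have $\mathbb E\operatorname{dist}(x,Z)^{4s}\le CR_1^{-4s}$. Let $\psi$ be the projection of $\Delta$ onto $\mathcal H_0$. Since $D\psi=0$,

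$$\|\nabla_T\psi\|_{4/3}\le O_p(R_1^{-s})\|\psi\|_{\mathcal H}.\tag{18}$$

**The size of $\psi$.** Taking $g=\psi$ in (9) gives $\nu\|\psi\|_{\mathcal H}^2=M(\psi)-\operatorname{Rem}(\psi)$. We bound the right side in three parts.

- Here $\gamma\asymp R^{-2s}$ and $n^{-1/4}(R_1/R)^s=o(1/R_1)$. So (10) and (12) give $|\operatorname{Rem}(\psi)|\le o_p(\Lambda R_1^{-s})\|\psi\|_{\mathcal H}$.
- We have $\mathbb E\sum_{|\xi|>R_1}w(\xi)|M(e_\xi)|^2\le C\Lambda^2R_1^{-2s}$. So the frequencies above $R_1$ contribute $O_p(\Lambda R_1^{-s})\|\psi\|_{\mathcal H}$ to $M(\psi)$.
- The other frequencies contribute $\sum_{b\in T}\int F_{\beta^b}\,\partial_b\psi$, where $\beta^b_\xi=-\mathrm i\xi_b/|\xi_T|^2$ for $\xi_T\ne0$ and $|\xi|\le R_1$. Since $|T|\ge3$, we have $|\beta^b|^2\le CR_1^{d-2}$ and $\sigma_{\beta^b}\le C\Lambda$. Hölder's inequality with (17) and (18) again gives $O_p(\Lambda R_1^{-s})\|\psi\|_{\mathcal H}$.

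Thus $\|\psi\|_{\mathcal H}=O_p(\Lambda R_1^{-s})$, and (18) gives $\|\nabla_T\psi\|_{4/3}=O_p(\Lambda R_1^{-2s})$.

**Proof of (16).** Fix $\delta\in(0,1)$, and let $r=\delta R_1$ and $\sigma=(r+\tau^{-1})\delta^{d/2}$. Let $g=F_\beta$, with $\beta$ the indicator of $B_r$. This is a real function in $\mathcal H_0$, and $M(g)=\sum_{B_r}|M(e_\xi)|^2$.

The band $B_r$ is invariant under sign changes of coordinates, and $\|z_\tau\|_P=1$. Therefore

$$\sum_{B_r}\mathbb E|\zeta_1(\xi)|^2\ge\sum_{B_r}(\tau^{-2}+\xi_1^2)\ge cn\sigma^2 .$$

Bessel's inequality gives $\sum_{B_r}|\mathbb E\zeta_1(\xi)|^2\le Cr^2$. Moreover, $(\zeta_1(\xi))_{\xi\in B_r}$ has squared norm at most $Cn\sigma^2$ and covariance norm at most $C(r+\tau^{-1})^2$. By Lemma 10, $M(g)\ge c\sigma^2$ with probability tending to one.

By (17), $\|g\|_n=O_p(\sigma)$ and $\|\nabla g\|_n=O_p(r\sigma)$. Then (10) gives $\operatorname{Rem}(g)=o_p(r\sigma\Lambda)$. Applying Hölder's inequality and (17) with the coefficients $\beta^b_\xi/w(\xi)$, restricted to $B_r$, gives

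$$|\langle\Delta,g\rangle_{\mathcal H}|=|\langle\psi,g\rangle_{\mathcal H}|\le O_p(r^{2s+1}\sigma)\|\nabla_T\psi\|_{4/3}=O_p(r\sigma\delta^{2s}\Lambda).$$

Insert these bounds in (9), divide by $r\sigma$, and use $\sigma/r\ge\delta^{d/2}\Lambda$. We obtain

$$c\,\delta^{d/2}\Lambda\le O_p(1)\big(\|\hat u-u_\tau\|_n+\delta^{2s}\Lambda\big)+o_p(\Lambda).$$

The constant $c$ and the moment bounds behind the factor $O_p(1)$ do not depend on $\delta$, $\lambda$ or $(\tau_n)$. By Markov's inequality, this factor is below a common constant with probability at least $3/4$ for large $n$. Since $2s>d/2$, a small fixed $\delta$ gives (16).

**Conclusion.** Choose $\lambda<\lambda_0$ such that $|T|\kappa^2+c_1^2>|T|$. By passing to subsequences, we may assume that $\Lambda$ either tends to infinity or is bounded.

In the first case, the event in (16) implies $\|\hat u\|_n^2>|T|$ for large $n$. In the second, (9) with $g=\phi^*$ gives $\langle\hat u-u^*,u^*\rangle_n=o_p(1)$, so

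$$\|\hat u\|_n^2=|T|\kappa^2+\|\hat u-u^*\|_n^2+o_p(1).$$

In both cases, $\max_b\|\hat u_b\|_n>1$ with probability at least $1/2-o(1)$. Lemma 8 concludes the proof. ∎

### C.2 Proof of Theorem 6

Let $\vartheta=1$ for the Gaussian kernel and $\vartheta=0$ for the exponential kernel, and put $E(x)=e^{-\vartheta|x|^2/2}$. Expanding $e^{x\cdot x'}$ shows that $\mathcal H$ consists of the functions $EF$, where $F=\sum_\beta F_\beta x^\beta$, with $\|EF\|_{\mathcal H}^2=\sum_\beta\beta!F_\beta^2$.

Fix an integer $K$, and let $D_1=\lfloor n^{0.9/d}\rfloor$ and $D_2=\lfloor n^{0.8/d}\rfloor$. Constants may depend on $K$ and $A$ until the last paragraph.

**A typical design.** Let $s(x)=\sum_ax_a$, and order the sample so that $s_j=s(\mathbf x_j)$ is increasing. With probability tending to one:

1. every polynomial of degree at most $D_1$ has coefficients bounded by $C^{D_1}$ times its maximum modulus on the sample;
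2. $s_{K+1}\le n^{-1/d}\log n$, and $s_{j+1}-s_j\ge n^{-1.2/d}$ for $j\le K$;
3. all coordinates of all data points exceed $n^{-2}$.

For the first property, we use Lemma 1 of Madych and Nelson (1992). It provides $\gamma_d$ with the following property. If a set meets each of $q^d$ equal subcubes of a cube, with $q\ge\gamma_d(D_1+1)$, then the supremum on the cube of a polynomial of degree at most $D_1$ is at most $e^{2d\gamma_d(D_1+1)}$ times its maximum modulus on the set. The sample meets all these $O(n^{0.9})$ subcubes with probability tending to one. Expansion in tensor products of Chebyshev polynomials then bounds the coefficients.

For the second, the density of $s(X)$ is of order $s^{d-1}$ near zero, which gives the bound on $s_{K+1}$. The expected number of pairs below $n^{-1/d}\log n$ with gap less than $n^{-1.2/d}$ is $O(n^{-0.2/d}\log^{2d-1}n)$. The third property is a union bound.

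Assume these properties, and suppose that $\|\partial_b\hat f\|_n=0$ for some $b$ and some $\tau\in[n^{-A},n^A]$. Comparison with $f=0$ in (1) gives $\|y-\hat f\|_n\le C$ and $\|\hat f\|_{\mathcal H}\le Cn^{A/2}$.

**Test functions nearly orthogonal to $\hat f$.** Write $\hat f=EF$ and $\Psi=(\partial_b-\vartheta x_b)F$. Since $\partial_b\hat f=E\Psi$, the function $\Psi$ vanishes on the sample. Its coefficients satisfy

$$|\Psi_\beta|\le2\|\hat f\|_{\mathcal H}\big((\beta_b+1)/\beta!\big)^{1/2}.$$

A multi-index of degree $l$ has $\beta!\ge l!/d^l$. Hence the terms of $\Psi$ of degree above $D_1$ sum to at most $C^{D_1}D_1^{-D_1/2}$ on the cube. The truncation of $\Psi$ at degree $D_1$ is therefore this small on the sample. By property 1, its coefficients obey a bound of the same form.

Let $U$ be a polynomial of degree at most $2D_2$, with coefficients bounded by $C^{D_2}$, and put $g_U=E\,(x_b-\vartheta\partial_b)U$. Multiplication by $x_b$ is adjoint to $\partial_b$ for the weights $\beta!$. Since $D_2\log D_2=o(D_1)$, for large $n$,

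$$|\langle\hat f,g_U\rangle_{\mathcal H}|=\Big|\sum_\beta\beta!\,\Psi_\beta U_\beta\Big|\le e^{-D_1}.\tag{19}$$

**Isolating one data point.** Fix $j\le K$. Let $\mathsf T$ be the Chebyshev polynomial of degree $D_2$, rescaled to the interval $[s_{K+1},dh]$. On this interval, $|\mathsf T|\le1$, and its first two derivatives are at most $n^C$ by Markov's polynomial inequality. The standard Chebyshev polynomial is at least $\frac12(1+\sqrt{2t})^{D_2}$ at $1+t$. Property 2 therefore gives $|\mathsf T(s_j)|\ge\frac12\exp(cn^{0.2/d})$. Define

$$W(x)=\frac{\mathsf T(s(x))}{\mathsf T(s_j)}\prod_{l\le K,\ l\ne j}\Big(\frac{s(x)-s_l}{s_j-s_l}\Big)^3 .$$

Then $W(\mathbf x_j)=1$. As a polynomial in $s$, $W$ has all its roots at distance at least $n^{-1.2/d}$ from $s_j$, so its first two derivatives at $\mathbf x_j$ are at most $n^C$. At every other data point, $W$ and its first two derivatives are at most $n^C\exp(-cn^{0.2/d})$.

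Let $U_0=1/x_b$ if $\vartheta=0$, and $U_0=-x_b/E$ if $\vartheta=1$. In both cases $E(x_b-\vartheta\partial_b)U_0=1$. Let $U$ be the product of $W$ and the second-order Taylor polynomial of $U_0/W$ at $\mathbf x_j$. By property 3, this Taylor polynomial has coefficients at most $n^C$, so (19) applies to $U$.

The functions $U$ and $U_0$ agree to second order at $\mathbf x_j$. Hence $g_U(\mathbf x_j)=1$ and $\nabla g_U(\mathbf x_j)=0$. At all other data points, $g_U$ and $\nabla g_U$ are at most $n^C\exp(-cn^{0.2/d})$. Taking $g=g_U$ in (2) gives

$$|y_j-\hat f(\mathbf x_j)|\le n^C\exp(-cn^{0.2/d}),\qquad j=1,\dots,K.\tag{20}$$

**The noise cannot be fitted.** Derivatives of $\hat f$ of any fixed order are $O(n^{A/2})$ on the cube. By property 2, the Taylor polynomial of $\hat f$ at the origin, of degree $\lceil Ad\rceil$, approximates $\hat f$ within $o(1)$ at $\mathbf x_1,\dots,\mathbf x_K$.

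The values at these points of all polynomials of that degree form a subspace of $\mathbb R^K$. It depends only on the inputs, and its dimension is at most some $K_0$ depending only on $A$ and $d$. Let $\Pi$ project onto its orthogonal complement, and let $Z=|\Pi(y_1,\dots,y_K)|^2$. By (20), $Z\le1$ for large $n$. This last event involves neither $b$ nor $\tau$.

Conditionally on the inputs, the $y_j$ are independent and bounded, with variances at least $\sigma_0^2$. So $Z$ has mean at least $\sigma_0^2(K-K_0)$. Expanding the quadratic form shows that its variance is at most $CK$, where $C$ depends only on the bound on $Y$. By Chebyshev's inequality, $\mathbb P(Z\le1)=O(1/K)$, uniformly in $n$. Letting $n\to\infty$ and then $K\to\infty$ proves the theorem. ∎

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

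F. R. Bach. Consistency of the group Lasso and multiple kernel learning. *Journal of Machine Learning Research*, 9:1179–1225, 2008.

P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117(48), 2020.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In *Conference on Learning Theory*, 2022.

V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 15, 2015.

B. Follain and F. Bach. Nonparametric linear feature learning in regression through regularisation. *Electronic Journal of Statistics*, 18, 2024. arXiv:2307.12754.

M. Gregorová, A. Kalousis, and S. Marchand-Maillet. Structured nonlinear variable selection. In *Uncertainty in Artificial Intelligence*, 2018. arXiv:1805.06258.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems*, 2023.

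X. He, J. Wang, and S. Lv. Efficient kernel-based variable selection with sparsistency. *Statistica Sinica*, 31:2123–2151, 2021.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44(3), 2024.

W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *Journal of Approximation Theory*, 70:94–114, 1992.

K. Matsui, W. Kumagai, K. Kanamori, M. Nishikimi, and T. Kanamori. Variable selection for nonparametric learning with power series kernels. *Neural Computation*, 31(8), 2019.

P. Ravikumar, J. Lafferty, H. Liu, and L. Wasserman. Sparse additive models. *Journal of the Royal Statistical Society, Series B*, 71(5), 2009.

L. Rosasco, S. Villa, S. Mosci, M. Santoro, and A. Verri. Nonparametric sparsity and regularization. *Journal of Machine Learning Research*, 14:1665–1714, 2013. arXiv:1208.2572.

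R. Tibshirani. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

S. Vaiter, G. Peyré, and J. Fadili. Model consistency of partly smooth regularizers. *IEEE Transactions on Information Theory*, 64(3), 2018.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5), 2009.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

H. Zou. The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.
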